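\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed}

\newcommand{\E}{{\bf E}}
\newcommand{\etal}{{\it et al.}}
\newcommand{\veps}{\varepsilon}
\newcommand{\K}{\mathbb{K}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\newtheorem{fact}{Fact}
\allowdisplaybreaks

\begin{document}

\title{Multiplicative Rank-$1$ Approximation of Tensors using a Constant Number of Length-Squared Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that $O(\frac{1}{\veps^3})$ length-squared samples of an arbitrary $n \times \cdots \times n$ tensor of order $q$ suffice to find a rank-$1$ tensor whose squared error is within a factor $1+\veps$ of the best possible. The number of samples depends on neither $n$ nor $q$. In addition to the samples, the algorithm reads $2^{\poly(1/\veps)} \, n q^2 \log q$ of the $n^q$ entries. If the tensor is within a small constant relative distance of rank $1$, then a single sample and $O(\frac{qn}{\veps} + qn \log^2 q)$ entries suffice, and $\Omega(\frac{qn}{\veps})$ entries are necessary. Length-squared sampling was known to give a multiplicative guarantee for matrices. For tensors it was known to give an additive guarantee when the order is constant.
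\end{abstract}

\pagestyle{plain}

\section{Introduction}
A tensor of order $q \geq 2$ and side $n \geq 2$ is a function $T : [n]^q \rightarrow \K$, where $\K$ is $\mathbb{R}$ or $\mathbb{C}$. It has rank $1$ if it is a product $a_1 \otimes \cdots \otimes a_q$ of vectors, one for each {\em mode}. In the rank-$1$ approximation problem we look for such a product whose error is comparable to
\[
\opt(T) = \min_{X:\ \mathrm{rank}(X) \leq 1} \norm{T - X}^2,
\]
where $\norm{\cdot}$ is the Frobenius norm. For $q = 2$ this is the best-fit line problem. For large $q$ it is the problem of finding the product state nearest to a quantum state, or the product distribution nearest to a joint distribution. The input has $n^q$ entries while the answer consists of $qn$ numbers, so we would like to read very little of the input.

Reading entries of our own choice is not enough, since $T$ may have just one non-zero entry. We need some indication of where the mass lies, and length-squared sampling provides it. In this paper a {\em sample} is an index $x \in [n]^q$ drawn independently with probability $|T(x)|^2/\norm{T}^2$. A {\em query} returns the entry $T(x)$ at an index chosen by the algorithm. Nothing else is available. In particular, the norms of $T$ and of its slices are unknown.

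For a matrix, the first coordinate of a sample is a row drawn from the length-squared distribution. Frieze \etal~\cite{fkv04} showed that a few such rows give additive error $\veps \norm{T}^2$. Jaiswal and Kumar found that at rank $1$ the error is in fact multiplicative.

\begin{theorem}[\cite{jk19}]\label{thm:jk}
For every matrix $A$ and $0 < \veps < 1$, there is a rank-$1$ matrix $X$ with rows in the span of $O(\frac{1}{\veps^4})$ independent length-squared rows of $A$ for which $\E[\norm{A - X}^2] \leq (1+\veps) \cdot \opt(A)$.
\end{theorem}

We ask: ``{\it Do constantly many length-squared samples still suffice when the order is arbitrary?}'' One could apply Theorem~\ref{thm:jk} to each mode separately. The errors of the $q$ modes then add up, and to compensate the sample size has to grow with $q$. Indeed, constantly many samples say very little about any one of the $q$ factors. Our main result is that the answer is nevertheless yes. Running times count arithmetic operations, and $\tilde{O}$ hides logarithmic factors.

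\begin{theorem}[Main result]\label{thm:main}
Let $0 < \veps < 1$. There is an algorithm that, for every non-zero tensor $T$, draws $O(\frac{1}{\veps^3})$ samples and with probability at least $2/3$ returns a tensor $X$ of rank at most $1$ such that:
\[
\norm{T - X}^2 \leq (1+\veps) \cdot \opt(T).
\]
It makes $2^{\poly(1/\veps)} \cdot n q^2 \log q$ queries and runs in time $2^{\poly(1/\veps)} \cdot \tilde{O}(n q^3)$.
\end{theorem}

A running time polynomial in $1/\veps$ is not to be expected, because the problem is NP-hard at inverse polynomial accuracy already for $q = 3$~\cite{hl13}. However, a multiplicative guarantee is stronger than an additive one only when $\opt(T)$ is small compared to $\norm{T}^2$. In that case we can do much better.

\begin{theorem}[One sample]\label{thm:one}
There is an absolute constant $c > 0$ with the following property. If $\opt(T) \leq c \norm{T}^2$, then the guarantee of Theorem~\ref{thm:main} can be obtained with probability at least $0.9$ from a single sample and $O(\frac{qn}{\veps} + qn \log^2 q)$ queries, in time $\tilde{O}(\frac{q^2 n}{\veps})$.
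\end{theorem}

The number of queries in Theorem~\ref{thm:one} is optimal up to the second term (Theorem~\ref{thm:lower}). We make no attempt to optimise constants.

Before turning to the proofs, we mention some settings in which samples and queries are available. For a sparse tensor, they can be provided after one pass over the non-zero entries. They can also be computed in polynomial time for many tensors that are too large to write down, such as matrix product states~\cite{vdn11}. Finally, let $p$ be a distribution on $[n]^q$ whose density can be evaluated up to a normalising constant. Applying Theorem~\ref{thm:main} to $T = \sqrt{p}$, we find from $\poly(1/\veps)$ draws of $p$ a product distribution whose Hellinger distance from $p$ is within a factor $1+\veps$ of the minimum, with no additive error.\footnote{Normalise the output and take absolute values of its entries. Let $\beta$ be its inner product with $\sqrt{p}$ and $\alpha$ the best possible value. Then $1 - \beta^2 \leq (1+\veps)(1-\alpha^2)$, so $\alpha - \beta \leq \sqrt{\veps}$ and $1 - \beta \leq (1+\veps)(1+\sqrt{\veps})(1-\alpha)$. Now rescale $\veps$.}

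\subsection{Related work}
Length-squared sampling underlies many matrix algorithms with additive error~\cite{fkv04,t19,bemt26}. Fernandez de la Vega \etal~\cite{dkkv05} used it for additive rank-$1$ approximation of tensors of constant order. The higher-order SVD~\cite{ddv00} gives the multiplicative factor $q$. Song \etal~\cite{swz19} obtain the factor $1+\veps$ for every rank, but they read all non-zero entries and their running time is exponential in $q$. A tensor of rank exactly $1$ is determined by the $q$ axis-parallel lines through any non-zero entry~\cite{bddg14}. Theorem~\ref{thm:one} may be seen as a version of this observation that tolerates a constant amount of adversarial noise.

For large $q$, the closest work is that of Bakshi \etal~\cite{bbk25}. From quantum copies of a $q$-qubit state they find the best product state up to additive error $\veps$, using $q^{\poly(1/\veps)}$ copies and time. They also give a polynomial time algorithm when the state is close to a product. In that model an additive error is unavoidable and the number of copies must grow with $q$.

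Several of our ingredients are borrowed. Extending a list of candidates one mode at a time goes back to~\cite{gl89,km93}. It is used for product states in~\cite{bbk25}, as are corrections in the tangent space. Enumerating the coefficients of a small sample is the exhaustive sampling of~\cite{akk99,dkkv05}. We recall that random colourings of the modes appear in recent work on tolerant testing and learning of product states, with bounds of the form $f(\veps) \poly(q,n)$. We cannot give a reference, and we claim no novelty for that step. Voting over random subsets is familiar from direct product decoding~\cite{ijkw10}, and our lower bound is modelled on the one for active regression~\cite{cp19}. Our contribution is a way of using the same sample at every scale, which makes the number of samples independent of $q$, together with the multiplicative guarantee.

\section{Rank-$1$ approximation}
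In this section we prove Theorems~\ref{thm:main} and~\ref{thm:one}. We first describe the idea. Suppose that $T$ is close to a product $v$ of unit vectors. A sample $x$ then behaves like a draw from the product distribution $|v|^2$. Fixing the coordinates outside a set $S$ to those of $x$ gives a slice of $T$. The squared relative error of this slice is a supermartingale as $S$ shrinks, so one sample is good for a whole chain of slices with no union bound. Small slices can be read in full. An approximation of the small slices tells us where to query a larger one, and a linearised step on the larger slice removes the error accumulated so far. If $T$ is far from rank $1$, we split the modes at random into a few blocks. On each block, some linear combination of sampled slices is close to the optimal product, and we recover it in the same way.

We scale $T$ so that $\norm{T} = 1$. The algorithms never use this scaling. Inner products are conjugate-linear in the first argument. A {\em unit product} is a tensor $u = \bigotimes_m u_m$ whose factors are unit vectors. We write $u_S = \bigotimes_{m \in S} u_m$, and $u_{-m}$ for the product of all factors except $u_m$. For a tensor $G$, the contraction $\ip{u_S}{G}$ is a tensor on the remaining modes.

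Let $d(X,Y)$ be the sine of the angle between the lines spanned by $X$ and $Y$. It obeys the triangle inequality, and
\begin{equation}\label{eqn:d}
d(X,Y) \leq \frac{\norm{X-Y}}{\norm{Y}}, \qquad
d\Big(\bigotimes_i X_i, \bigotimes_i Y_i\Big)^2 \leq \sum_i d(X_i,Y_i)^2 .
\end{equation}
If an algorithm has to normalise zero or divide by zero, it substitutes an arbitrary unit product for the result.

Given a unit product $u$, every tensor has an orthogonal decomposition $G = \sum_S G^S$. Here $G^S$ is obtained by projecting onto $u_m^{\perp}$ in the modes $m \in S$ and onto $u_m$ in the other modes. The components with $|S| \leq 1$ form the {\em tangent space} $\Tan(u)$, and $P_u$ denotes the projection onto it. An element of $\Tan(u)$ has the form $w = a u + g$, where $g = \sum_m u_{-m} \otimes g_m$ and $g_m \perp u_m$. We {\em round} it to the rank-$1$ tensor
\[
\rd_u(w) = a \bigotimes_m \Big(u_m + \frac{g_m}{a}\Big).
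\]
The first fact says that rounding has a quadratic error, with constants that do not depend on the order.

\begin{fact}\label{fact:round}
Let $u$ be a unit product and $w = au + g \in \Tan(u)$.
\begin{enumerate}
\item[(i)] If $a \neq 0$ and $\norm{g} \leq |a|$, then $\norm{\rd_u(w) - w} \leq \norm{g}^2/|a|$.
\item[(ii)] If $X$ has rank $1$ and $d(X,u) \leq \frac12$, then $\norm{X - P_u X} \leq 2 \norm{X} \, d(X,u)^2$.
\item[(iii)] If $u'$ is a unit product, $d(u,u') \leq \frac{1}{10}$ and $\norm{w - P_u u'} \leq \rho \leq \frac{1}{10}$, then $\norm{\rd_u(w) - u'} \leq \rho + 4 (d(u,u') + \rho)^2$.
\end{enumerate}
\end{fact}
\begin{proof}
Let $t = \norm{g}^2/|a|^2 \leq 1$. Expanding the product into orthogonal terms gives
\[
\norm{\rd_u(w) - w}^2 = |a|^2 \sum_{|S| \geq 2} \prod_{m \in S} \frac{\norm{g_m}^2}{|a|^2} \leq |a|^2 (e^t - 1 - t) \leq |a|^2 t^2,
\]
which is (i). For (ii), note that $X = \rd_u(P_u X)$, and that $P_u X$ has $|a| \geq \norm{X}/2$ and $\norm{g} \leq \norm{X} \, d(X,u)$. In (iii) we have $|a| \geq \frac12$ and $\norm{g} \leq d(u,u') + \rho$. We pass from $\rd_u(w)$ to $w$, then to $P_u u'$ and then to $u'$, using (i) and (ii).\qed
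\end{proof}

From now on, $v$ is a unit product that maximises $|\ip{v}{T}|$, with its phase chosen so that $\alpha = \ip{v}{T} > 0$. Let $R = T - \alpha v$ and $\omega = \norm{R}$. Then $\opt(T) = \omega^2 = 1 - \alpha^2$. Each factor of $v$ is optimal given the others, so $\ip{v_{-m}}{T} = \alpha v_m$. This means that $P_v R = 0$.

\begin{fact}\label{fact:res}
(i) If $X$ has rank $1$ and $d(X,v) \leq \frac12$, then $|\ip{X}{R}| \leq 2 \omega \norm{X} \, d(X,v)^2$.
(ii) If $u$ is a unit product with $d(u,v) \leq \frac{1}{10}$, then $\norm{P_u R} \leq 13 \, \omega \, d(u,v)$.
\end{fact}
\begin{proof}
Part (i) follows from $P_v R = 0$ and Fact~\ref{fact:round}(ii). For (ii), let $t = d(u,v)$, which we may assume is positive. Take a unit tensor $g \in \Tan(u)$ orthogonal to $u$, and let $Y = \rd_u(u + tg)$. Then $\norm{Y - u - tg} \leq t^2$ and $\norm{Y} \leq \frac98$. By (\ref{eqn:d}) we have $d(Y,u) \leq t$, and hence $d(Y,v) \leq 2t$. Part (i) gives
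\[
t \, |\ip{g}{R}| \leq |\ip{Y}{R}| + |\ip{u}{R}| + t^2 \omega \leq (9 + 2 + 1) \, t^2 \omega .
\]
Since also $|\ip{u}{R}| \leq 2t^2 \omega \leq t \omega$, the claim follows.\qed
\end{proof}

We amplify success probabilities in a standard way~\cite{ny83}. The {\em centre} of a finite list of points in a metric space is the list element around which the smallest ball contains more than half of the list. If more than half of the list is within distance $\rho$ of some point, then the centre is within $3\rho$ of that point.

The next lemma shows how queries are used. We write $P_W$ for the projection onto a subspace $W$, and $e_y$ for the tensor with a single $1$ at index $y$.

\begin{lemma}\label{lem:est}
Let $\lambda$ be a distribution on indices with $\norm{P_W e_y}^2 \leq D \lambda(y)$ for all $y$. For any tensor $G$, from $O(\frac{D}{\eta^2} \log \frac{2}{p})$ entries at indices drawn from $\lambda$ we can compute $w \in W$ such that $\norm{w - P_W G} \leq \eta \norm{G}$ with probability at least $1-p$.
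\end{lemma}
\begin{proof}
For $y \sim \lambda$, the tensor $G(y) P_W e_y / \lambda(y)$ has mean $P_W G$ and second moment at most $D \norm{G}^2$. So the average of $O(D/\eta^2)$ independent copies is within $\eta \norm{G}/3$ of the mean with probability at least $0.7$. Return the centre of $O(\log \frac2p)$ such averages.\qed
\end{proof}

We call $w$ an {\em $\eta$-estimate} of $P_W G$. We need three kinds of subspaces, and for each of them we can draw from $\lambda$ without access to $T$.
\begin{itemize}
\item For $W = \Tan(u)$ on $b$ modes, draw $y$ from $|u|^2$ and replace a uniformly random coordinate by a uniformly random value. As $\norm{P_u e_y}^2 \leq \sum_m |u_{-m}(y)|^2$, we can take $D = bn$.
\item For $W = u \otimes \K^n$, draw from $|u|^2$ and append a uniform coordinate. Here $D = n$.
\item For the span of $M$ unit products, draw from $|w|^2$, where $w$ is a random member of an orthonormal basis of $W$. Here $D \leq M$.
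\end{itemize}
In the first two cases the amortised time per query is $\tilde{O}(q)$, since each contraction $\ip{u_{-m}}{e_y}$ has at most one non-zero entry. In the third case the marginals of $|w|^2$ are given by inner products of factors, and the time per query is $\poly(M) \cdot qn$.

The following lemma is the reason why one sample can be reused. Let $B$ be a set of modes and $z \in [n]^B$ with $v_B(z) \neq 0$. For a tensor $G$ on $B$ and $S \subseteq B$, define the normalised slice
\[
G|_S = \frac{G(\cdot\,, z_{B \setminus S})}{v_{B \setminus S}(z_{B \setminus S})} .
\]
This is a tensor on $S$. Note that the normalised slice of $v_B$ is $v_S$.

\begin{lemma}\label{lem:chain}
Let $G_1, \ldots, G_k$ be tensors on $B$, let $\mathcal{C}$ be a chain of subsets of $B$, and let $z \sim |v_B|^2$. For every $t > 0$,
\[
\Pr\Big[\max_{S \in \mathcal{C}} \sum_i \norm{G_i|_S}^2 > t\Big] \leq \frac{1}{t} \sum_i \norm{G_i}^2 .
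\]
\end{lemma}
\begin{proof}
Let $S \subseteq S'$. The coordinates of $z$ are independent, so
\[
\E\big[\, \norm{G|_S}^2 \;\big|\; z_{B \setminus S'} \big]
= \sum_{y:\ v_{S' \setminus S}(y) \neq 0} \frac{\norm{G(\cdot\,, y, z_{B \setminus S'})}^2}{|v_{B \setminus S'}(z_{B \setminus S'})|^2} \leq \norm{G|_{S'}}^2 .
\]
Thus $\sum_i \norm{G_i|_S}^2$ is a non-negative supermartingale as $S$ descends the chain starting from $B$. The lemma is the maximal inequality for such processes.\qed
\end{proof}

\paragraph{The case of large error.}
If $\omega^2$ is at least a constant, an additive guarantee is enough. To obtain one, we must find a product that lies near the span of some tensors $\phi^1, \ldots, \phi^s$ on a set $B$ of modes. We can query these tensors, but we cannot sample from them and we do not know their norms.

Number the modes of $B$ as $1, \ldots, b$. Given $z \in [n]^B$, let $\phi^i_m = \phi^i(\cdot\,, z_{m+1}, \ldots, z_b)$. For a subspace $W$ of tensors on $[m]$, the subroutine ${\tt Net}_m(W)$ computes an $\frac{\eta}{s}$-estimate $\psi^i$ of $P_W \phi^i_m$ for each $i$. It returns an $\eta$-net of the ball of radius $2$ in $\spn(\psi^1, \ldots, \psi^s)$. A grid gives such a net of size at most $L = 2^{O(s \log (s/\eta))}$, whatever $W$ is.

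\begin{framed}
\noindent {\tt Decode}$(\phi^1, \ldots, \phi^s, z, \eta)$\\
\hspace*{0.1in} - $\mathcal{L} \leftarrow \{1\}$\\
\hspace*{0.1in} - For $m = 1, \ldots, b$:\\
\hspace*{0.4in} - $\mathcal{L}' \leftarrow \{ w/\norm{w} : u \in \mathcal{L},\ w \in {\tt Net}_m(u \otimes \K^n) \}$\\
\hspace*{0.4in} - $\mathcal{L}'' \leftarrow \{ \rd_u(w)/\norm{\rd_u(w)} : u \in \mathcal{L}',\ w \in {\tt Net}_m(\Tan(u)) \}$\\
\hspace*{0.4in} - For each non-zero $w \in {\tt Net}_m(\spn \mathcal{L}'')$, mark one $u \in \mathcal{L}''$ minimising $d(u,w)$\\
\hspace*{0.4in} - $\mathcal{L} \leftarrow$ the marked elements\\
\hspace*{0.1in} - Return $\mathcal{L}$
\end{framed}

The three steps add a mode, reduce the error, and bring the length of the list back to at most $L$.

\begin{lemma}\label{lem:decode}
Let $\rho = \delta + 2\eta \leq \frac{1}{500}$. Suppose that for each $m \in [b]$ there are scalars $c_1, \ldots, c_s$ with
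\[
\Big\lVert \sum_i c_i \phi^i_m - v_{[m]} \Big\rVert \leq \delta \qquad \textrm{and} \qquad \norm{c_i \phi^i_m} \leq 1 \ \textrm{ for all } i .
\]
If each estimate has failure probability $\frac{p}{3sb}$, then with probability at least $1-p$ the output of {\tt Decode} contains a unit product $u$ with $d(u,v_B) \leq 8\rho$.
\end{lemma}
\begin{proof}
If the estimates in a call ${\tt Net}_m(W)$ succeed, then $\sum_i c_i \psi^i$ is within $\delta + \eta$ of $P_W v_{[m]}$. So the net contains a tensor $w$ with
\begin{equation}\label{eqn:net}
\norm{w - P_W v_{[m]}} \leq \rho .
\end{equation}
We show by induction that after iteration $m$ some $u \in \mathcal{L}$ has $d(u, v_{[m]}) \leq 8\rho$. This is trivial for $m = 0$. Let $u$ be such an element for $m-1$.

For $W = u \otimes \K^n$ we have $P_W v_{[m]} = \ip{u}{v_{[m-1]}} \, u \otimes v_m$, and the scalar has modulus at least $\frac12$. By (\ref{eqn:net}) and (\ref{eqn:d}), the net contains $u \otimes a$ with $d(a,v_m) \leq 2\rho$. Hence some $u' \in \mathcal{L}'$ has $d(u', v_{[m]}) \leq 10\rho$.

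For $W = \Tan(u')$, Fact~\ref{fact:round}(iii) gives $\norm{\rd_{u'}(w) - v_{[m]}} \leq \rho + 4(11\rho)^2 \leq 2\rho$. Hence some $u'' \in \mathcal{L}''$ has $d(u'', v_{[m]}) \leq 2\rho$.

For $W = \spn \mathcal{L}''$ we therefore have $\norm{P_W v_{[m]} - v_{[m]}} \leq 2\rho$, and (\ref{eqn:net}) gives $d(w, v_{[m]}) \leq 3\rho$. The element marked for $w$ is within $d(u'',w) \leq 5\rho$ of $w$, and so within $8\rho$ of $v_{[m]}$. The argument used $3s$ estimates in each iteration, which gives the stated probability.\qed
\end{proof}

We now use the samples to produce inputs that satisfy the hypothesis of Lemma~\ref{lem:decode}.

\begin{lemma}\label{lem:add}
Within the bounds of Theorem~\ref{thm:main} on samples, queries and time, we can find a tensor $X_0$ of rank at most $1$ such that, with probability at least $0.9$,
\[
\norm{T - X_0}^2 \leq \omega^2 + 6\veps \qquad \textrm{and} \qquad \big|\, \norm{X_0}^2 - \alpha^2 \big| \leq 3\veps .
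\]
\end{lemma}
\begin{proof}
Let $r = \lceil C \veps^{-3/2} \rceil$ for a large constant $C$, and let $s = r^2$. Draw samples $x^1, \ldots, x^s$ and $z^1, \ldots, z^s$. Colour the modes independently and uniformly with $r$ colours, and call the non-empty colour classes {\em blocks}. For each block $B$ let $\phi^i = T(\cdot\,, x^i_{B^c})$. Run ${\tt Decode}(\phi^1, \ldots, \phi^s, z^j_B, \frac1r)$ with $p = \frac{1}{100r}$ for every $j \in [s]$, and take the union of the outputs. The {\em candidates} are all products of one output from each block, together with one arbitrary unit product. We claim that with probability at least $0.97$ some candidate $u$ has
\begin{equation}\label{eqn:cand}
|\ip{u}{T}|^2 \geq \alpha^2 - \veps .
\end{equation}
This is trivial if $\alpha^2 \leq \veps$, so assume that $\alpha^2 > \veps$.

Decompose $T = \sum_S T^S$ with respect to $v$. We have $T^{\emptyset} = \alpha v$, and $T^S = 0$ for $|S| = 1$. The contraction $F_B = \ip{v_{B^c}}{T}/\alpha$ retains exactly the components with $S \subseteq B$. A non-empty set $S$ lies inside some block with probability $r^{1-|S|}$. Therefore
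\begin{equation}\label{eqn:colour}
\E\Big[\sum_B \norm{F_B - v_B}^2\Big] = \frac{1}{\alpha^2} \sum_{|S| \geq 2} r^{1-|S|} \norm{T^S}^2 \leq \frac{1}{\alpha^2 r} .
\end{equation}
Fix the colouring and a block $B$. The index $x^i_{B^c}$ equals $y$ with probability $\norm{T(\cdot\,,y)}^2$. As in~\cite{fkv04}, the independent tensors
\[
G_i = \frac{\overline{v_{B^c}(x^i_{B^c})}}{\alpha s \norm{\phi^i}^2} \, \phi^i
\]
satisfy $\E[G_i] = F_B/s$ and $\E[\norm{G_i}^2] \leq 1/(\alpha s)^2$. They are used only in the analysis. Let $G_0 = \sum_{i=1}^s G_i - v_B$, so that $\E[\norm{G_0}^2] \leq \norm{F_B - v_B}^2 + \frac{1}{\alpha^2 s}$. Define
\[
\delta_B^2 = 2 \norm{F_B - v_B}^2 + 2 \sum_{i=0}^s \norm{G_i}^2 .
\]
By (\ref{eqn:colour}) and $s = r^2$ we have $\E[\sum_B \delta_B^2] \leq \frac{8}{\alpha^2 r}$. So with probability at least $0.99$,
\begin{equation}\label{eqn:delta}
\sum_B \delta_B^2 \leq \frac{800}{\alpha^2 r} \leq \frac{800}{C} .
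\end{equation}
Condition on a colouring and on $x^1, \ldots, x^s$ for which this holds. For large $C$, every block then has $\delta_B + \frac2r \leq \frac{1}{500}$.

Call $z \in [n]^B$ {\em good} if $v_B(z) \neq 0$ and $\sum_{i=0}^s \norm{G_i|_S}^2 \leq \delta_B^2$ for all initial segments $S$ of $B$. For $i \geq 1$ the slice $G_i|_{[m]}$ is a multiple of $\phi^i_m$, and $G_0|_{[m]} = \sum_{i \geq 1} G_i|_{[m]} - v_{[m]}$. So a good $z$ satisfies the hypothesis of Lemma~\ref{lem:decode} with $\delta = \delta_B$. By Lemma~\ref{lem:chain}, the good indices have mass at least $\frac12$ under $|v_B|^2$. By Cauchy-Schwarz, $\Pr[z^j_B = z] = \norm{T(z, \cdot)}^2 \geq \alpha^2 |F_B(z)|^2$. Hence
\[
\Pr[z^j_B \textrm{ is good}] \geq \alpha^2 \Big(\frac{1}{\sqrt{2}} - \norm{F_B - v_B}\Big)^2 \geq \frac{\veps}{4} .
\]
Thus every block has a good $z^j_B$, except with probability $r e^{-\veps s/4} \leq 0.01$.

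Except with a further probability $0.01$, Lemma~\ref{lem:decode}, (\ref{eqn:d}) and (\ref{eqn:delta}) now give a candidate $u$ with
\[
t := d(u,v)^2 \leq 64 \sum_B \Big(\delta_B + \frac2r\Big)^2 = O\Big(\frac{1}{\alpha^2 r}\Big).
\]
For large $C$ we have $t \leq \frac14$, and Fact~\ref{fact:res}(i) gives $|\ip{u}{T}| \geq \alpha \sqrt{1-t} - 2t \geq \alpha - 3t$. So $|\ip{u}{T}|^2 \geq \alpha^2 - 6 \alpha t = \alpha^2 - O(\frac{1}{\alpha r})$. Since $\alpha r \geq C/\veps$, this proves (\ref{eqn:cand}).

Finally, we use Lemma~\ref{lem:est} to estimate $\ip{u}{T}$ to within $\veps$ for all candidates $u$, with total failure probability $0.01$. Let $\hat{a}$ be the estimate of largest modulus, let $\hat{u}$ be its candidate, and let $X_0 = \hat{a} \hat{u}$. From (\ref{eqn:cand}) we get $\alpha^2 - 3\veps \leq |\hat{a}|^2 \leq \alpha^2 + 3\veps$ and $|\ip{\hat{u}}{T}|^2 \geq \alpha^2 - 5\veps$. Therefore
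\[
\norm{T - X_0}^2 = 1 - |\ip{\hat{u}}{T}|^2 + |\hat{a} - \ip{\hat{u}}{T}|^2 \leq \omega^2 + 6\veps .
\]
The runs of {\tt Decode} have $sq$ iterations in all. Each iteration makes $\poly(L) \cdot qn \log q$ queries and takes time $\poly(L) \cdot \tilde{O}(q^2 n)$. There are at most $(sL)^r + 1 = 2^{\poly(1/\veps)}$ candidates. This gives the stated bounds.\qed
\end{proof}

\paragraph{The case of small error.}
Until the end of the proof of Theorem~\ref{thm:one}, we assume that
\begin{equation}\label{eqn:assume}
\omega^2 \leq c,
\end{equation}
where $c \leq 10^{-10}$ is a sufficiently small constant. The total variation distance between $|T|^2$ and $|v|^2$ is at most $\norm{T - v} \leq \sqrt{2}\,\omega$. At this cost in the success probability, we may analyse our single sample $x$ as if it were drawn from $|v|^2$. Normalised slices are now taken with $B = [q]$ and $z = x$.

We first find $v$ to constant accuracy. To keep the number of queries nearly linear in $q$, the slices double in size from one round to the next. Let $\beta = 10^{-14}$.

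\begin{framed}
\noindent {\tt Grow}$(x)$\\
\hspace*{0.1in} - $u \leftarrow$ any unit product, $J \leftarrow \lceil \log_2 (20q) \rceil$\\
\hspace*{0.1in} - For $r = 2^J, 2^{J-1}, \ldots, 1$:\\
\hspace*{0.4in} - Perform $O(\log q)$ independent trials of the following:\\
\hspace*{0.7in} - Colour the modes independently and uniformly with $r$ colours\\
\hspace*{0.7in} - For each non-empty colour class $S$:\\
\hspace*{1.0in} - $w \leftarrow$ a $\frac{\sqrt{\beta}}{4}$-estimate of $P_{u_S} T(\cdot\,, x_{S^c})$, with $p = \frac{\beta}{2}$\\
\hspace*{1.0in} - For each $m \in S$, record the vote $\ip{u_{S \setminus \{m\}}}{w}$, normalised\\
\hspace*{0.4in} - For each $m$: $u_m \leftarrow$ the centre, under $d$, of this round's votes for $m$\\
\hspace*{0.1in} - Return $u$
\end{framed}

\begin{lemma}\label{lem:grow}
{\tt Grow} makes $O(qn \log^2 q)$ queries. With probability at least $0.98$ its output satisfies $d(u,v) \leq 10^{-5}$.
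\end{lemma}
\begin{proof}
A trial makes $O(|S| n)$ queries for each class $S$, and so $O(qn)$ in total. This gives the first statement.

Let $H = R/\alpha$, so that $(T/\alpha)|_S = v_S + H|_S$. Give the modes independent uniform labels in $[0,1]$, and let $S_\theta$ be the set of modes with label at most $\theta$. These sets form a chain. By Lemma~\ref{lem:chain}, the event $\max_\theta \norm{H|_{S_\theta}}^2 > \beta/4$ has probability at most $4\norm{H}^2/\beta$ over $x$ and the labels. By Markov's inequality, except with probability $8\norm{H}^2/\beta^2$ the sample $x$ satisfies
\begin{equation}\label{eqn:goodx}
\Pr\big[\, \norm{H|_{S_\theta}}^2 > \beta/4 \;\big|\; x \big] \leq \beta/2 \qquad \textrm{for all } \theta .
\end{equation}
The exceptional probability is at most $0.01$ when $c$ is small. Fix such an $x$.

Write $d_m = d(u_m,v_m)$. We show that a round which starts with $\sum_m d_m^2 \leq r/20$ ends, with high probability, with $\sum_m d_m^2 \leq 1500 \beta r$. The starting condition holds in the first round because $r \geq 20q$, and it is passed on because $1500\beta \leq \frac{1}{40}$. After the last round, (\ref{eqn:d}) gives $d(u,v)^2 \leq 1500\beta \leq 10^{-10}$.

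Multiplying a slice by a scalar multiplies its estimate by the same scalar. So we may suppose that $w$ estimates $P_{u_S}(v_S + H|_S)$. Write $w - P_{u_S} v_S = a u_S + g$ as an element of $\Tan(u_S)$. Call the class $S$ {\em bad} if $|a|^2 + \norm{g}^2 > \beta$. An empty class is not bad. The class of a fixed colour is distributed as $S_\theta$ with $\theta = 1/r$. If $\norm{H|_S} \leq \sqrt{\beta}/2$ and the estimate succeeds, then it is not bad. So by (\ref{eqn:goodx}), the probability $\gamma$ that this class is bad is at most $\beta$.

Let $\gamma_m$ be the probability that the class containing $m$ is bad. This equals $\Pr[S \textrm{ is bad} \mid m \in S]$ for the class $S$ of a fixed colour. The variables $\mathbf{1}[m \in S] - \theta$ are orthogonal and have variance at most $\theta$. Their inner products with $\mathbf{1}[S \textrm{ is bad}]$ are $\theta(\gamma_m - \gamma)$. Bessel's inequality gives
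\[
\theta \sum_m (\gamma_m - \gamma)^2 \leq \gamma \leq \beta .
\]
Hence at most $400\beta r$ modes have $\gamma_m > 0.1$. For these modes we use the trivial bound $1$ on the new value of $d_m$.

Let $A_m$ be the event that the class $S$ containing $m$ is not bad and that $\sum_{l \in S \setminus \{m\}} d_l^2 \leq \frac12$. This sum has expectation at most $\frac{1}{20}$. So $\Pr[A_m] \geq 0.8$ whenever $\gamma_m \leq 0.1$. Before normalisation, the vote for $m$ is
\[
w_m = \ip{u_{S \setminus \{m\}}}{v_{S \setminus \{m\}}} \, v_m + a u_m + g_m .
\]
On $A_m$ we have $\norm{w_m} \geq \frac{1}{\sqrt2} - \sqrt{\beta} \geq \frac12$. Only the last two terms have a component orthogonal to $v_m$, so
\[
d(w_m,v_m)^2 \leq 8 \big(|a|^2 d_m^2 + \norm{g_m}^2\big).
\]
If $A_m$ holds for some $m \in S$, then $\sum_{l \in S} d_l^2 \leq \frac32$, and the right-hand sides add up to at most $12\beta$ over the class. Setting $\mu_m = \E[\mathbf{1}[A_m] \, d(w_m,v_m)^2]$, we obtain $\sum_m \mu_m \leq 12 \beta r$.

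If $\gamma_m \leq 0.1$, each vote satisfies $d(w_m,v_m)^2 \leq 10 \mu_m$ with probability at least $0.7$. With $O(\log q)$ trials, more than half of the votes satisfy this for all such modes, except with probability $\frac{0.01}{J+1}$. The new factors then have $d_m^2 \leq 90 \mu_m$. The new sum is at most $1080 \beta r + 400 \beta r \leq 1500 \beta r$, as required.\qed
\end{proof}

The error of {\tt Grow} is still additive. The next lemma turns a crude multiplicative bound into the factor $1+\veps$, using no samples.

\begin{lemma}\label{lem:polish}
Let $u$ be a unit product with $d(u,v) \leq \min\{3 \cdot 10^{-5},\, 20 \sqrt{q}\, \omega\}$. With $O(\frac{qn}{\veps} + qn \log^2 q)$ queries we can find a rank-$1$ tensor $X$ such that $\norm{T-X}^2 \leq (1+\veps)\omega^2$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
Draw $y \sim |u|^2$ and start from $X = \frac{T(y)}{u(y)} \, u$. With $a = \ip{u}{T}$ we have
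\[
\E[\norm{X - au}^2] \leq \norm{T - au}^2 \leq (\omega + d(u,v))^2
\quad \textrm{and} \quad
\norm{au - \alpha v} \leq \omega + d(u,v).
\]
So with probability at least $0.99$, the distance $\Delta = \norm{X - \alpha v}$ is at most $11(\omega + d(u,v))$. This is at most $10^{-3}$, and it is also $O(\sqrt{q}\, \omega)$.

A {\em step} with parameter $\eta \leq \frac{1}{10}$ sets $u = X/\norm{X}$, lets $w$ be $X$ plus an $\eta$-estimate of $P_u(T-X)$, and replaces $X$ by $\rd_u(w)$. Suppose that $\Delta \leq 10^{-3}$ and that the estimate succeeds. We have $P_u X = X$ and $d(u,v) \leq \Delta/\alpha \leq 2\Delta$. Fact~\ref{fact:res}(ii) gives
\[
\rho := \norm{w - \alpha P_u v} \leq \norm{P_u R} + \eta \norm{T - X} \leq 26 \omega \Delta + \eta (\Delta + \omega) \leq 0.11 \Delta + \eta \omega .
\]
By Fact~\ref{fact:round}(iii) applied to $w/\alpha$, the new distance is at most
\[
\rho + 8(\Delta + \rho)^2 \leq \frac{\Delta}{4} + 2 \eta \omega,
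\]
which is again at most $10^{-3}$.

We perform steps numbered $j = k-1, \ldots, 0$. Step $j$ uses $\eta_j = \min\{\frac{1}{10}, 2^j \sqrt{\veps}/16\}$ and failure probability $\frac{1}{200(j+1)^2}$. For a suitable $k = O(\log \frac{q}{\veps})$, the final distance satisfies
\[
\Delta \leq 4^{-k} \cdot O(\sqrt{q}\, \omega) + \sum_{j} 4^{-j} \cdot 2 \eta_j \omega \leq \frac{\sqrt{\veps}\, \omega}{2} .
\]
Since $\ip{v}{R} = 0$, Fact~\ref{fact:res}(i) gives
\[
\norm{T - X}^2 \leq \omega^2 + \Delta^2 + 2|\ip{X}{R}| \leq \omega^2 + \Delta^2 + 16 \omega \norm{X} \Delta^2 \leq (1+\veps) \omega^2 .
\]
The number of queries is $O(qn) \sum_j \eta_j^{-2} \log (j+2) = O(qn)(\frac{1}{\veps} + k \log k)$, which is within the stated bound.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
Let $u'$ be the output of {\tt Grow}. Read the $q$ axis-parallel lines through $x$ and normalise them to get the factors of a unit product $u''$. The $m^{th}$ line is a multiple of $v_m + H|_{\{m\}}$, where $H = R/\alpha$. The proof of Lemma~\ref{lem:chain} shows that $\E[\norm{H|_{\{m\}}}^2] \leq \norm{H}^2 \leq 4\omega^2$. So by (\ref{eqn:d}), $d(u'',v) \leq 20\sqrt{q}\,\omega$ with probability at least $0.99$.

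If $d(u',u'') \leq 2 \cdot 10^{-5}$, then $d(u'',v) \leq 3 \cdot 10^{-5}$ and we take $u = u''$. Otherwise $d(u',v) \leq 10^{-5} < d(u'',v)$ and we take $u = u'$. In both cases Lemma~\ref{lem:polish} applies to $u$. The failure probabilities add up to less than $0.1$, and the amortised time per query is $\tilde{O}(q)$.\qed
\end{proof}

It remains to combine the two cases without knowing which of them holds.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\veps' = c\veps/100$. Run the algorithms of Lemma~\ref{lem:add} and Theorem~\ref{thm:one} with $\veps'$, and call the outputs $X_0$ and $X_1$. The second algorithm respects its resource bounds on every input. Use Lemma~\ref{lem:est} to estimate $\ip{X_1}{T}$ to within $\veps' \norm{X_1}$, with failure probability $0.01$. This gives an estimate $\hat{g}$ of
\[
g = 2 \, \mathrm{Re} \ip{X_1}{T} - \norm{X_1}^2 = 1 - \norm{T - X_1}^2
\]
with error at most $2\veps' \norm{X_1}$. We return $X_1$ if $\hat{g} \geq (1 - 20\veps') \norm{X_0}^2$, and $X_0$ otherwise. All applicable guarantees hold together with probability at least $2/3$.

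Suppose that $\omega^2 \leq c$. Then $X_1$ is a $(1+\veps')$-approximation and $\norm{X_1} \leq 2$, so $\hat{g} \geq \alpha^2 - 5\veps'$. As $\alpha^2 \geq \frac12$, the threshold is at most $(1-20\veps')(\alpha^2 + 3\veps') \leq \alpha^2 - 7\veps'$. So $X_1$ is returned.

Suppose that $\omega^2 > c$. If $X_1$ is returned, then $\hat{g} \geq 0$, which forces $\norm{X_1} \leq 4$. Hence $g \geq \hat{g} - 8\veps' \geq \alpha^2 - 32\veps'$. So whichever tensor is returned, its squared error is at most $\omega^2 + 32\veps' \leq (1+\veps)\omega^2$.\qed
\end{proof}

\section{Conclusion and Open Problems}
Our results suggest four questions about the power of length-squared samples.
\begin{enumerate}
\item Can the last sample be removed, and is there a similar theorem for rank $2$?
\item Are $\frac{qn}{\veps}$ queries needed in Theorem~\ref{thm:one}, even if more samples are allowed?
\item Do $O(\frac{1}{\veps})$ samples suffice in Theorem~\ref{thm:main}?
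\item Can the number of queries in Theorem~\ref{thm:main} be made polynomial in $q$, $n$ and $1/\veps$, while the number of samples stays independent of $q$ and $n$?
\end{enumerate}

Both parts of the first question have a negative answer. A tensor with one non-zero entry at a random index has rank $1$, so it must be recovered exactly. Without a sample this takes $\Omega(n^q)$ queries. For rank $2$ we adapt an example of~\cite{jk19} and add a huge multiple of the all-ones tensor. Exact recovery is still required, but any fixed number of samples is now arbitrarily close to uniform. The second question has a positive answer.

\begin{theorem}\label{thm:lower}
Let $n^q \geq qn/\veps$. Suppose that an algorithm draws any fixed number of samples, makes at most $t$ queries, and returns a $(1+\veps)$-approximation with probability at least $2/3$ whenever $\opt(T) \leq c\norm{T}^2$. Then $t = \Omega(\frac{qn}{\veps})$.
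\end{theorem}
\begin{proof}
We may assume that $t \geq 1$ and that no query is repeated. Let $U$ be the all-ones tensor and $M = n^q$. Let $P$ be the projection onto $\Tan(U/\norm{U})$, which has dimension $D = 1 + q(n-1)$. Note that $qn/2 \leq D \leq \veps M$. Take
\[
T = U + \sigma(\ell + G),
\]
where $G$ has independent real standard Gaussian entries, and $\ell$ is an independent real Gaussian element of the tangent space with mean $0$ and covariance $\frac{M}{t} I$. We let $\sigma \rightarrow 0$ with everything else fixed. The promise then holds with probability $1 - o(1)$. Replacing the samples by uniform indices changes the success probability by $o(1)$, so we do this.

By Fact~\ref{fact:round}(i), rounding $PT$ shows that $\opt(T) \leq \sigma^2 \norm{G - PG}^2 + O(\sigma^3)$. A successful output $X$ is within $O(\sigma)$ of $U$, so $\norm{X - PX} = O(\sigma^2)$ by Fact~\ref{fact:round}(ii). Hence
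\[
\norm{T - X}^2 \geq \norm{P(T-X)}^2 + \sigma^2 \norm{G - PG}^2 - O(\sigma^3).
\]
The hidden constants are uniform on bounded sets of pairs $(\ell, G)$. Let $\hat{\ell}$ be the real part of $(PX - U)/\sigma$. The two bounds give $\norm{\hat{\ell} - \ell - PG}^2 \leq \veps \norm{G}^2 + o(1)$. With probability at least $0.8$ we have $\norm{G}^2 \leq 10M$ and $\norm{PG}^2 \leq 10D$. So $\norm{\hat{\ell} - \ell}^2 = O(\veps M)$ with probability at least $0.4$.

On the other hand, condition on the queried indices $y_1, \ldots, y_t$ and on the answers. Then $\ell$ is Gaussian with inverse covariance $\frac{t}{M} I + \sum_j (P e_{y_j})(P e_{y_j})^{\top}$. By symmetry $\norm{P e_y}^2 = D/M$ for every $y$, so this matrix has trace at most $2tD/M$. At least $D/2$ of its eigenvalues are therefore at most $4t/M$. Among balls of a given radius, a Gaussian gives the most mass to the one centred at its mean. It follows that $\norm{\hat{\ell} - \ell}^2 = \Omega(DM/t)$ with probability at least $0.9$. The two events intersect, and so $t = \Omega(D/\veps)$.\qed
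\end{proof}

We leave the third and fourth questions open.

\end{document}
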